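\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HX}{{\mathcal{H}_\X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\loss}{\triangle}
\newcommand{\dec}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
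\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\sffamily\bfseries Least Squares Surrogates Are Universal\\ for Kernel Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The approach to structured prediction of Ciliberto, Rudi and Rosasco assumes that the loss is linear in an embedding of the outputs, and deduces a comparison inequality for a least squares surrogate. We prove a converse. Take any bounded loss, and consider the distributions with bounded density ratio whose conditional expectations lie in a reproducing kernel Hilbert space. If some algorithm learns the loss from $n$ examples, then an embedding with a comparison inequality exists, and kernel ridge regression followed by a decoding reaches nearly the same accuracy from $n^2$ examples. More precisely, we characterize the minimax excess risk of every loss, up to factors logarithmic in $n$ and in the number of possible predictions. The answer is a two-point modulus for the product of the Hellinger distance and the distance between mean embeddings. As an application, the sup-norm distance in dimension $d$ needs $d^{\Omega(\log d)}$ examples for inverse polynomial accuracy, whatever the algorithm.
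\end{abstract}

\section{Introduction}

In structured prediction the outputs are rankings, sequences, histograms or other objects whose geometry is specified by a loss function. Ciliberto, Rudi and Rosasco \cite{crr16} asked whether one statistical theory can cover all such problems. They gave one for losses of the form
\begin{equation}\label{eq:ile}
\loss(z,y)=\ip{w_z}{\psi(y)},\qquad \|\psi(y)\|\le1,\quad \|w_z\|\le c_\loss ,
\end{equation}
with $\psi$ an embedding into a Hilbert space. Their method estimates $g^*(x)=\EE[\psi(y)|x]$ by kernel ridge regression and then decodes. A comparison inequality turns the regression error into an excess risk of order $c_\loss n^{-1/4}$, provided that $g^*$ belongs to the hypothesis space. Later work enlarged the list of such losses, computed their constants and found faster rates under margin conditions \cite{crr20,nowak19,cabannes21}.

Condition \eqref{eq:ile} is only sufficient. On finite spaces it always holds, but $c_\loss$ can be exponential in the size of the outputs, and then the theory is silent. Such a loss might be hard to learn. It might also be easy for a different surrogate, or for a method that uses no surrogate. Whether other frameworks can do better was left open in \cite{crr16}, and the question of minimax rates was raised in \cite{nowak19}.

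This paper answers both questions without any structural hypothesis on the loss. We impose the regularity condition of \cite{crr16} on all embeddings at once, so that none is singled out, and we bound the conditional densities. We then show that the minimax excess risk is governed by a modulus of the loss, optimized over embeddings. Consequently, a learning guarantee for an arbitrary algorithm implies that a good embedding exists. It can be chosen on the training outputs alone, and ridge regression with this embedding loses at most a square in sample size, up to logarithms. The same modulus gives the minimax risk in the original setting of \cite{crr16}, where one embedding is prescribed and no density bound is imposed.

Sec.~\ref{sec:problem} states the problem and the estimator. Sec.~\ref{sec:surrogate} defines the modulus and derives a comparison inequality from it. Sec.~\ref{sec:analysis} contains the main results, which Sec.~\ref{sec:previous} relates to the literature and Sec.~\ref{sec:examples} applies to three families of losses. Sec.~\ref{sec:conclusions} lists what remains open. The proofs are in the Appendix.

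\section{Structured Prediction without a Loss Embedding}\label{sec:problem}

Let $\X$, $\Y$ and $\Z$ be the sets of inputs, outputs and predictions, and let $\loss:\Z\times\Y\to[0,1]$ be any loss. From independent examples with an unknown law $\rho$ on $\X\times\Y$, we want to approach a minimizer $f^*$ of
\[
\E(f)=\int\loss(f(x),y)\,d\rho(x,y).
\]
An embedding $\psi$ of $\Y$ into a Euclidean space defines the surrogate risk $\RR(g)=\int\|g(x)-\psi(y)\|^2d\rho$, which is minimized by $g^*(x)=\EE[\psi(y)|x]$. Let $k$ be a kernel on $\X$ with $k(x,x)\le1$, feature map $\varphi$ and reproducing kernel Hilbert space $\HX$. As in \cite{crr16}, $\mathcal G$ is the space of functions $x\mapsto G\varphi(x)$, normed by the Hilbert--Schmidt norm of $G$. The generalization bound of \cite{crr16} requires $g^*\in\mathcal G$. We use a condition that refers neither to an embedding nor to the loss.

\begin{assumption}\label{asm:main}
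With $\rho_\Y$ the marginal law of the output,
\begin{enumerate}[(i)]
\item $\rho(y|x)\le b\,\rho_\Y(y)$ for all $x$ and $y$;
\item for every $h:\Y\to\R$, the function $x\mapsto\EE[h(y)|x]$ is in $\HX$ and has norm at most $B\|h\|_{L^2(\rho_\Y)}$.
\end{enumerate}
\end{assumption}

By summing over coordinates, (ii) is equivalent to $\|g^*\|_{\mathcal G}\le B$ for every $\psi$ with $\EE\|\psi(y)\|^2\le1$. Conditions of this kind are common in the study of conditional mean embeddings \cite{song09}. Write $\PP(b,B)$ for the set of distributions satisfying Assumption~\ref{asm:main}. The \emph{minimax excess risk} is
\begin{equation}\label{eq:minimax}
M_n(b,B)=\sup_{(\X,k)}\ \inf_{\hat f}\ \sup_{\rho\in\PP(b,B)}\ \EE\,\E(\hat f)-\E(f^*),
\end{equation}
where $\hat f$ ranges over all estimators trained on $n$ examples. The supremum over kernels reflects the setting of \cite{crr16}, whose rate holds for every bounded kernel.

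\paragraph{The Estimator.} Given $m$ examples, let $\hat\nu$ be the empirical distribution of the outputs. We select an embedding $\psi$ and a decoding $\dec$, both depending on the data only through $\hat\nu$, and set
\begin{equation}\label{eq:alg}\tag{Alg.~1}
\hat f=\dec\circ\hat g,\qquad \hat g(x)=\sum_{i=1}^m\alpha_i(x)\psi(y_i),\qquad \alpha(x)=(\mathbf K+m\lambda I)^{-1}\mathbf K_x .
\end{equation}
Here $\mathbf K_{ij}=k(x_i,x_j)$ and $(\mathbf K_x)_i=k(x,x_i)$, so the weights are exactly those of \cite{crr16}. Only the values of $\psi$ on the training outputs are needed. Sec.~\ref{sec:surrogate} specifies $\psi$ and $\dec$.

\paragraph{Intuition.} Suppose that two distributions $p,q$ on $\Y$ call for different predictions. Let $W$ be the distance between their mean embeddings and $H$ their Hellinger distance. The constraint $\|g^*\|_{\mathcal G}\le B$ lets an adversary choose freely between $p$ and $q$ at about $B^2/W^2$ inputs. Each of these inputs is observed $nW^2/B^2$ times, whereas telling $p$ from $q$ takes $1/H^2$ observations. The pair is therefore an obstacle to learning when $WH\lesssim B/\sqrt n$. We will show that there are essentially no other obstacles, and that regularity for all embeddings is worth no more than regularity for the best one.

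\paragraph{Notation and Assumptions.} We take $\X$ Polish, $k$ continuous, and $\Y,\Z$ finite. Remark~\ref{rem:infinite} covers infinite spaces. No bound depends on $|\Y|$, and $|\Z|$ enters only through
\[
L=\max\{1,\log|\Z|\}.
\]
Predictions may be randomized, in which case the loss is averaged. For a nonnegative measure $p$ on $\Y$ we write $\loss(z,p)=\sum_yp(y)\loss(z,y)$ and $\psi(p)=\sum_yp(y)\psi(y)$, and we set
\[
\Phi(p)=\min_z\loss(z,p),\qquad \reg(z,p)=\loss(z,p)-\Phi(p).
\]
Thus $\E(f)-\E(f^*)=\int\reg(f(x),\rho(\cdot|x))\,d\rho_\X(x)$. Without loss of generality, embeddings take values in $\R^\Y$. The letter $C$ denotes constants whose value may change from line to line.

\section{Surrogate Framework and Derivation}\label{sec:surrogate}

For distributions $p,q$ on $\Y$, let
\begin{gather*}
\gap(p,q)=\min_z\big\{\reg(z,p)+\reg(z,q)\big\}=2\Phi\big(\tfrac{p+q}2\big)-\Phi(p)-\Phi(q),\\
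W_\psi(p,q)=\|\psi(p)-\psi(q)\|,\qquad H(p,q)=\|\sqrt p-\sqrt q\|_2\le\sqrt2 .
\end{gather*}
The gap is the cost of serving both distributions with a single prediction.

\begin{definition}[Moduli]
For a closed convex set $\Q$ of distributions on $\Y$ and $\tau>0$, let
\[
\omega_{\psi,\Q}(\tau)=\sup\big\{\gap(p,q)\ :\ p,q\in\Q,\ \ W_\psi(p,q)\,H(p,q)\le\tau\big\}.
\]
We omit $\Q$ when it contains all distributions. For a distribution $\nu$ on $\Y$ and $a\ge1$, let $\Q_a(\nu)=\{p:p\le a\nu\}$ and $\Psi(\nu)=\{\psi:\sum_y\nu(y)\|\psi(y)\|^2\le1\}$. The \emph{embedding modulus} of the loss is
\[
\Omega_a(\tau)=\sup_\nu\ \inf_{\psi\in\Psi(\nu)}\ \omega_{\psi,\Q_a(\nu)}(\tau).
\]
\end{definition}

The function $\Omega_a$ depends on the loss alone. Its definition involves no inputs and no estimator. Both moduli grow at most linearly.

\begin{lemma}\label{lem:scaling}
For all $p,q\in\Q$ and $\tau>0$,
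\[
\gap(p,q)\le20\,\omega_{\psi,\Q}(\tau)\Big(1+\frac{W_\psi(p,q)H(p,q)}{\tau}\Big).
\]
In particular $\Omega_a(c\tau)\le20(1+c)\,\Omega_a(\tau)$ for all $c>0$, and likewise for $\omega_{\psi,\Q}$.
\end{lemma}

When \eqref{eq:ile} fails, a mean embedding no longer determines the conditional risks. We therefore decode against all distributions whose embedding is near the estimate. For $\gamma\ge0$, let
\begin{equation}\label{eq:decoding}
\dec(w)\in\argmin_{\pi}\ \max_{p\in\Q}\ \big\{\reg(\pi,p)-\gamma\|w-\psi(p)\|^2\big\},
\end{equation}
where $\pi$ ranges over distributions on $\Z$. A measurable choice exists by the measurable maximum theorem \cite[Thm.~18.19]{aliprantis06}.

\begin{theorem}[Comparison Inequality]\label{thm:comparison}
Suppose that $\omega_{\psi,\Q}(\tau)\le\eps$ and let $\gamma=71\eps/\tau^2$. For every integer $K\ge1$, every $w$ and every $p\in\Q$,
\begin{equation}\label{eq:pointwise}
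\reg(\dec(w),p)\le\gamma\|w-\psi(p)\|^2+81K\eps+\sqrt L\,2^{-K/2}.
\end{equation}
Hence, if $\rho(\cdot|x)\in\Q$ for all $x$, every measurable $g$ satisfies
\[
\E(\dec\circ g)-\E(f^*)\le\gamma\big(\RR(g)-\RR(g^*)\big)+81K\eps+\sqrt L\,2^{-K/2}.
\]
\end{theorem}

\paragraph{Derivation of \ref{eq:alg}.} Fix $a$, $\tau$ and a number $\eps>\Omega_a(\tau)$. Given the training outputs, put $\Q=\Q_a(\hat\nu)$ and choose, as a function of $\hat\nu$, an embedding $\psi\in\Psi(\hat\nu)$ with $\omega_{\psi,\Q}(\tau)\le\eps$. The decoding is \eqref{eq:decoding} with $\gamma=71\eps/\tau^2$.

\section{Statistical Analysis}\label{sec:analysis}

Our main result is that the embedding modulus describes the best performance of any algorithm.

\begin{theorem}[Minimax Risk]\label{thm:minimax}
Let $1\le b_-<b<b_+$. There is a constant $C$, depending only on these three numbers, such that for every loss, every $B\ge4\sqrt b$ and every $n\ge2$,
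\[
\frac1C\,\Omega_{b_-}\!\Big(\frac{B}{\sqrt{n\log n}}\Big)\ \le\ M_n(b,B)\ \le\ C\log^2\!n\ \,\Omega_{b_+}\!\Big(B\sqrt{\frac Ln}\Big)+C\sqrt{\frac Ln}.
\]
\end{theorem}

The numbers $b_\pm$ can be arbitrarily close to $b$. By Lemma~\ref{lem:scaling}, changing one argument of $\Omega$ into the other costs at most a factor $C\sqrt{L\log n}$. The additive term is the usual rate of empirical risk minimization in a problem with no inputs.

Combined with Theorem~\ref{thm:comparison}, the lower bound says that whenever some algorithm has small excess risk, there are embeddings with a good comparison inequality. Ridge regression can exploit them, even though \ref{eq:alg} selects its embedding from the same examples on which it is trained.

\begin{theorem}[Universality of Least Squares]\label{thm:universal}
Let $1\le b<b'$. There is a constant $C$, depending only on $b$ and $b'$, with the following property. Let $B\ge4\sqrt{b'}$, $n\ge2$ and $\eps_0>0$, and suppose that $M_n(b',B)\le\eps_0$. Run \ref{eq:alg} with
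\[
m=n^2,\qquad\lambda=m^{-1/2},\qquad a=\tfrac12(b+b'),\qquad\tau=B/\sqrt{n\log n},
\]
and $\eps$ a suitable constant multiple of $\eps_0$. Then, for every kernel and every $\rho\in\PP(b,B)$,
\[
\EE\,\E(\hat f)-\E(f^*)\le C\eps_0\log^2n+C\frac{\sqrt L}{n}.
\]
\end{theorem}

For example, consider losses indexed by an output size $d$, with $L$ polynomial in $d$. Suppose that for each $b$ and $B$ some algorithm has excess risk $\mathrm{poly}(d)\,n^{-c}$ with $c>0$. Then so does \ref{eq:alg}, with a smaller exponent. Thus, under Assumption~\ref{asm:main}, no other method can enlarge the class of losses that are learnable with polynomially many examples.

We now return to the hypothesis of \cite{crr16}. Let $M_n(\psi,B)$ be defined as in \eqref{eq:minimax}, with $\PP(b,B)$ replaced by the set of all $\rho$ such that $\|g^*\|_{\mathcal G}\le B$ for one given $\psi$. There is no density bound, and the loss need not be related to $\psi$.

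\begin{theorem}[Prescribed Embedding]\label{thm:fixed}
There is a universal constant $C$ such that for every loss, every $\psi$ with $\max_y\|\psi(y)\|\le1$, every $B\ge2$ and every $n\ge2$,
\[
\frac1{64}\,\omega_\psi\Big(\frac B{\sqrt n}\Big)\ \le\ M_n(\psi,B)\ \le\ C\log^2\!n\ \,\omega_\psi\Big(B\sqrt{\frac Ln}\Big)+C\frac{\sqrt L}n .
\]
\end{theorem}

The upper bounds in Theorems~\ref{thm:minimax} and \ref{thm:fixed} come from one argument. We put a prior on $\rho$ and compare a sequence of learners, the $j$-th of which receives about $2^j$ elements of $\Z$ as hints. The hints are chosen so that one further hint would move the posterior mean embedding by only about $B2^{-j/2}$. They carry about $2^jL$ nats in total, so they move the predicted law of a typical output by only about $\sqrt{2^jL/n}$ in Hellinger distance. The product of these two distances does not depend on $j$.

\begin{remark}[Infinite Spaces]\label{rem:infinite}
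Let $\Y,\Z$ be compact metric spaces, let $\loss$ and the prescribed $\psi$ be continuous, and define the moduli with finitely supported distributions. The lower bounds in Theorems~\ref{thm:minimax} and \ref{thm:fixed} still hold, since their proofs use finitely many outputs and do not need $\Z$ to be finite. For the upper bounds, take a finite $\Z'\subset\Z$ whose loss functions approximate every $\loss(z,\cdot)$ uniformly within $1/n$. This changes gaps by at most $2/n$. Then round the outputs to a finite subset of $\Y$, so finely that $\loss$ and $\psi$ change by at most $1/n$. Rounding preserves Assumption~\ref{asm:main}, and Proposition~\ref{prop:hints} tolerates the error in $\psi$. Both upper bounds follow with $L=\max\{1,\log|\Z'|\}$ and an additional term $C\log^2(n)/n$.
\end{remark}

\begin{remark}[Computation]
These results are statistical. The estimators behind the upper bounds in Theorems~\ref{thm:minimax} and \ref{thm:fixed} come from a minimax theorem. \ref{eq:alg} is defined by finite-dimensional optimization problems, but we do not claim that they can be solved in polynomial time.
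\end{remark}

\section{Connection with Previous Work}\label{sec:previous}

\paragraph{Implicit Loss Embeddings.} The works \cite{crr16,crr20,nowak19,cabannes21} start from \eqref{eq:ile} and prove upper bounds for particular estimators. We go in the opposite direction, from the existence of a good estimator to an embedding. The embeddings obtained are weaker than \eqref{eq:ile} in two ways: they are approximate, and they depend on a reference distribution. Minimax rates are known for the surrogate problem itself \cite{li22}, for linear objectives \cite{hu22}, and for distributional regression under a class of scoring rules \cite{kunkel26}. We know of no earlier characterization that covers every loss in this setting.

\paragraph{Limits of Convex Surrogates.} Bounds on the dimension of consistent convex surrogates \cite{ramaswamy16,zhang26} and on calibration functions \cite{osokin17} constrain a family of methods. Our lower bounds hold for all estimators. The supremum over reference distributions in $\Omega_a$ resembles Feldman's characterization of statistical query complexity \cite{feldman17}. There the algorithm has restricted access to the data, whereas here it sees the examples themselves.

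\paragraph{Moduli of Continuity.} Donoho and Liu \cite{donoho91} showed that a two-point Hellinger modulus governs the estimation of a linear functional over a convex model. The decision-estimation coefficient \cite{foster21} extends this idea to decision making, and \eqref{eq:decoding} has the same min-max form. The general upper bounds of \cite{foster21} involve the complexity of estimating the whole model. Here that complexity is replaced by the second distance $W_\psi$, which appears in the lower bound as well.

\paragraph{Techniques.} Bounding Bayesian regret through the entropy of an optimal action follows Russo and Van Roy \cite{russo16}. The choice of hints is an energy increment argument, as in weak regularity and correlation rounding \cite{frieze99,raghavendra12}. Obtaining a Hilbertian structure by convex separation is classical in factorization theory \cite{pisier12}. We combine it with Assouad's method \cite{tsybakov09} and a theorem of Marcus, Spielman and Srivastava \cite{mss15}. The analysis of ridge regression uses stability and leave-one-out identities, as in \cite{bousquet02,mourtada22}.

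\section{Examples}\label{sec:examples}

\paragraph{Losses with an Embedding.} If $z_p$ and $z_q$ are optimal for $p$ and $q$, then
\begin{equation}\label{eq:gapbound}
\gap(p,q)\le\reg(z_q,p)+\reg(z_p,q)=\sum_y\big(\loss(z_q,y)-\loss(z_p,y)\big)\big(p(y)-q(y)\big).
\end{equation}
Under \eqref{eq:ile} this is at most $2c_\loss W_\psi$. It is also at most $\|p-q\|_1\le2H$, so $\omega_\psi(\tau)\le2\sqrt{c_\loss\tau}$. Up to logarithms, Theorem~\ref{thm:fixed} gives the rate $\sqrt{c_\loss B}\,(L/n)^{1/4}$. The bound of \cite{crr16} is of order $c_\loss B\,n^{-1/4}$.

\paragraph{Losses with Low-Dimensional Approximations.} The exponent $1/4$ holds well beyond \eqref{eq:ile}.

\begin{proposition}\label{prop:widths}
Let $A,s>0$. Suppose that for every $\nu$ and every $N\ge1$, all the functions $\loss(z,\cdot)$ lie within $AN^{-s}$ of a common subspace of $L^2(\nu)$ of dimension at most $N$. Then, for $\tau\le1/2$,
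\[
\Omega_a(\tau)\le C\log^{2}(1/\tau)\ \tau^{\min\{1/2,\,2s\}},
\]
where $C$ depends only on $a$, $A$ and $s$.
\end{proposition}

The resulting rate is $(B^2L/n)^{\min\{1/4,s\}}$ up to logarithms. Condition \eqref{eq:ile} implies $s=1/2$, by projection on the principal components of $\psi$, but $s=1/4$ is already enough for the same rate. For a loss that is Lipschitz in $y\in[0,1]^d$, piecewise constant approximation gives $s=1/d$. All such losses are therefore learnable at the rate $(L/n)^{1/4}$, up to logarithms, when $d\le4$.

\paragraph{The Worst-Coordinate Error.} Suppose that we predict $d+1$ ratings on a five-point scale and pay for the largest error.

\begin{proposition}\label{prop:sup}
Let $d\ge3$, $\Y=\Z=\{-1,-\frac12,0,\frac12,1\}^{d+1}$ and $\loss(z,y)=\frac12\|z-y\|_\infty$. For $b>2$, $B\ge4\sqrt b$ and $n\ge2$,
\[
M_n(b,B)\ge\frac1{Cd^2}\qquad\text{whenever}\qquad n\log n\le\binom d{\lfloor\log_2d\rfloor},
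\]
where $C$ depends only on $b$.
\end{proposition}

This loss is a norm distance. Without inputs, it can be minimized to accuracy $\eps$ from $O(d/\eps^2)$ examples. With inputs, each single conditional expectation can be learned at a rate independent of $d$. The same is true of the average coordinate error, which satisfies \eqref{eq:ile} with $c_\loss\le\sqrt5$. Nevertheless, no algorithm learns the worst-coordinate error from $\mathrm{poly}(d,1/\eps)$ examples.

\section{Conclusions and Future Work}\label{sec:conclusions}

Output embeddings entered structured prediction as a sufficient condition for the analysis of one algorithm. We have shown that under Assumption~\ref{asm:main} an approximate embedding is necessary for every algorithm, and that its quality determines the minimax risk up to logarithmic factors.

Three questions remain. The first is to identify the losses for which the embedding and the decoding of \ref{eq:alg} can be computed efficiently. The second is to find the analogue of Theorem~\ref{thm:minimax} for a fixed kernel with fast eigenvalue decay, since our rates are worst-case over kernels. The third is to remove the density bound from Assumption~\ref{asm:main}. That bound limits the information that the input carries about the output, and we can dispense with it only when the embedding is prescribed.

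\newpage
\appendix
\section*{Appendix}

The proofs are grouped as follows.
\begin{enumerate}[A]
\item The modulus and the comparison inequality (Lemma~\ref{lem:scaling} and Theorem~\ref{thm:comparison}).
\item The lower bounds in Theorems~\ref{thm:minimax} and \ref{thm:fixed}.
\item The upper bounds in these theorems, and Theorem~\ref{thm:universal}.
\item The examples (Propositions~\ref{prop:widths} and \ref{prop:sup}).
\end{enumerate}

\section*{Mathematical Setting}

For operators denoted by the letter $G$, $\|G\|$ is the Hilbert--Schmidt norm. For all other operators we use the operator norm. We rely on the following known facts.
\begin{enumerate}[(F1)]
\item Let $F$ be a real function on the product of a compact convex set and a convex set. If $F$ is affine in each variable and continuous in the first, then $\min\sup F=\sup\min F$, the minimum being over the first variable \cite{fan53}.
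\item Let each of $X_1,\dots,X_N$ be an average of $m$ independent variables with values in an interval of length $c$. Then $\EE\max_i(X_i-\EE X_i)\le c\sqrt{\log(N)/(2m)}$ (Hoeffding's maximal inequality).
\item $H$ is a metric, and $H^2$ is jointly convex and bounded by the Kullback--Leibler divergence. Also, $\sum\min\{p,q\}\ge\frac12(\sum\sqrt{pq})^2$ \cite[Ch.~2]{tsybakov09}.
\item Let $v_1,\dots,v_N$ be independent, finitely supported random vectors in a Euclidean space, with $\sum_j\EE v_jv_j^\top\preceq I$ and $\EE\|v_j\|^2\le1$. Then $\|\sum_jv_jv_j^\top\|\le4$ with positive probability. This is \cite[Thm.~1.4]{mss15}, after adding deterministic vectors of norm at most $1$ to complete the sum to $I$.
\item For symmetric $D\times D$ matrices $A_i$ and independent uniform signs $\sigma_i$, $\EE\|\sum_i\sigma_iA_i\|\le\sqrt{2\log(2D)\,\|\sum_iA_i^2\|}$ \cite[Thm.~4.1.1]{tropp15}.
\end{enumerate}

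\section{Modulus and Comparison Inequality}

In this section $\omega=\omega_{\psi,\Q}(\tau)$ and $W=W_\psi$.

\begin{proof}[Proof of Lemma~\ref{lem:scaling}]
For $\theta\in[0,\pi/2]$ let $p_\theta=p\cos^2\theta+q\sin^2\theta\in\Q$. By Cauchy--Schwarz, $\sin\theta\cos\theta\,(\sqrt p+\sqrt q)\le\sqrt{p_\theta}$ in each coordinate. Hence $|\partial_\theta\sqrt{p_\theta}|\le|\sqrt p-\sqrt q|$. Since $\sin^2$ is $1$-Lipschitz, we obtain
\[
H(p_\theta,p_{\theta'})\le|\theta-\theta'|\,H(p,q),\qquad W(p_\theta,p_{\theta'})\le|\theta-\theta'|\,W(p,q).
\]
Let $N$ be the least positive even integer with $N^2\ge\pi^2W(p,q)H(p,q)/\tau$, and put $\theta_i=i\pi/(2N)$. Then $\gap(p_{\theta_{i-1}},p_{\theta_{i+1}})\le\omega$ for $0<i<N$.

Let $s_i=\sin^2\theta_i$. For a function $F$ on $[0,1]$, let $D_iF$ be the height of $F(s_i)$ above the chord of $F$ between $s_{i-1}$ and $s_{i+1}$. Take $F(s)=\Phi((1-s)p+sq)$. Then $D_iF$ is the minimum over $z$ of a fixed convex combination of $\reg(z,p_{\theta_{i-1}})$ and $\reg(z,p_{\theta_{i+1}})$. So $D_iF\le\omega$.

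Next take $U(s)=\sqrt{s(1-s)}$. The points $(s_i,U(s_i))$ lie on a circle of radius $1/2$, at angular spacing $\pi/N$. Vertical distance to a chord is at least perpendicular distance, so $D_iU\ge\frac12(1-\cos\frac\pi N)\ge N^{-2}$.

It follows that the piecewise linear interpolation of $F-N^2\omega U$ on the points $s_i$ is convex. Comparing its value at $s_{N/2}=1/2$ with its values at $0$ and $1$ gives
\[
\gap(p,q)=2F(1/2)-F(0)-F(1)\le N^2\omega .
\]
Finally, $N\le2+\pi\sqrt{W(p,q)H(p,q)/\tau}$ implies $N^2\le20(1+W(p,q)H(p,q)/\tau)$.
\end{proof}

The modulus concerns pairs of distributions. The next lemma extends it to arbitrary mixtures.

\begin{lemma}\label{lem:many}
Let $P$ be a finitely supported random element of $\Q$ with mean $\bar p$. For every integer $K\ge1$,
\[
\Phi(\bar p)-\EE\Phi(P)\le\omega\Big(10K+\frac{100}\tau\sqrt{\EE W^2(P,\bar p)\ \EE H^2(P,\bar p)}\Big)+\sqrt L\,2^{-K/2}.
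\]
\end{lemma}

\begin{proof}
Let $P_i$ be the average of $2^i$ independent copies of $P$, and let $P_i'$ be an independent copy of $P_i$. Then
\[
\EE\Phi(P_{i+1})-\EE\Phi(P_i)=\tfrac12\,\EE\gap(P_i,P_i').
\]
By independence, $\EE W^2(P_i,P_i')=2^{1-i}\,\EE W^2(P,\bar p)$. By (F3), $\EE H^2(P_i,P_i')\le4\,\EE H^2(P,\bar p)$. Apply Lemma~\ref{lem:scaling} and Cauchy--Schwarz, and sum over $0\le i<K$. Since $20\sqrt2\sum_{i\ge0}2^{-i/2}\le100$, the first term of the claim bounds $\EE\Phi(P_K)-\EE\Phi(P)$. By (F2),
\[
\Phi(\bar p)-\EE\Phi(P_K)\le\EE\max_z\big(\loss(z,\bar p)-\loss(z,P_K)\big)\le\sqrt L\,2^{-K/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Fix $w$, and let $P$ be as in Lemma~\ref{lem:many}. We have $\min_z\EE\reg(z,P)=\Phi(\bar p)-\EE\Phi(P)$. Also $\EE W^2(P,\bar p)\le\EE\|w-\psi(P)\|^2$ and $H^2\le2$. Using $100\sqrt2\,t\le71(1+t^2)$, the lemma gives
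\[
\min_z\EE\big[\reg(z,P)-\gamma\|w-\psi(P)\|^2\big]\le(10K+71)\eps+\sqrt L\,2^{-K/2}.
\]
This holds for every finitely supported law of $P$. By (F1), the value of the min-max problem \eqref{eq:decoding} obeys the same bound, which proves \eqref{eq:pointwise}. The second claim follows by integration, since $\RR(g)-\RR(g^*)=\int\|g-g^*\|^2d\rho_\X$.
\end{proof}

\section{Lower Bounds and Existence of Embeddings}

\begin{lemma}\label{lem:assouad}
Let $n\ge2$ and $0<\delta\le1$. Let $(p_j,q_j)_{j=1}^N$ be pairs with $\gap(p_j,q_j)\ge\eps$ and $H^2(p_j,q_j)\le2N/n$. For $\sigma\in\{\pm1\}^N$, let $\rho^\sigma$ give mass $\delta/N$ to each input $j\in\{1,\dots,N\}$, with conditional law $p_j$ if $\sigma_j=1$ and $q_j$ otherwise. Any remaining mass is on an input $0$, whose conditional law does not depend on $\sigma$. Then every estimator has expected excess risk at least $\delta\eps/64$ under some $\rho^\sigma$.
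\end{lemma}

\begin{proof}
Let $\sigma$ and $\sigma'$ differ only at $j$. Then
\[
\sum\sqrt{\rho^\sigma\rho^{\sigma'}}=1-\frac{\delta}{2N}H^2(p_j,q_j)\ge1-\frac1n .
\]
For the laws of $n$ examples, the corresponding sum is at least $(1-1/n)^n\ge1/4$. By (F3), the minimum of these two laws has mass at least $1/32$. Hence the expected regrets at input $j$ under $\sigma$ and $\sigma'$ add up to at least $\eps/32$. Average over $\sigma$, and sum over $j$ with weights $\delta/N$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
Take $p,q$ with $WH\le B/\sqrt n$, where $W=W_\psi(p,q)\le2\le B$ and $H=H(p,q)$. If $W>0$, let $N=\lfloor B^2/W^2\rfloor\ge B^2/(2W^2)$. Otherwise let $N=n$. In both cases $H^2\le2N/n$ and $NW^2\le B^2$. Apply Lemma~\ref{lem:assouad} with $\delta=1$ and all pairs equal to $(p,q)$. Choose the features $\varphi(j)=(e_0+e_j)/\sqrt2$, with $e_0,\dots,e_N$ orthonormal. Under $\rho^\sigma$ we have $g^*=G\varphi$, where
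\[
Ge_0=\frac{\psi(p)+\psi(q)}{\sqrt2},\qquad Ge_j=\sigma_j\,\frac{\psi(p)-\psi(q)}{\sqrt2}.
\]
As $\|G\|^2\le2+NW^2/2\le B^2$, we conclude that $M_n(\psi,B)\ge\gap(p,q)/64$.
\end{proof}

For Theorem~\ref{thm:minimax} we describe embeddings by matrices. Fix $\nu$ with support $S$. For $p\in\Q_a(\nu)$ put $\tilde p=p/\sqrt\nu\in\R^S$, so that $\|\tilde p\|^2\le a$. A positive semidefinite matrix $A$ of trace at most $1$ defines $\psi_A(y)=A^{1/2}e_y/\sqrt{\nu(y)}$ on $S$, extended by zero. Then
\begin{equation}\label{eq:matrix}
\psi_A\in\Psi(\nu),\qquad W_{\psi_A}^2(p,q)=v^\top Av\quad\text{with }v=\tilde p-\tilde q .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
Fix $\nu$. Let $a=b_-$, $\delta=\min\{1/2,1-a/b\}$, $\kappa=B^2/6$ and $J=\lceil\log_2n\rceil$. Take any $\eps>64M_n(b,B)/\delta$. For $N\in\{1,2,4,\dots,2^J\}$, let $\mathcal B_N$ be the compact set of pairs in $\Q_a(\nu)$ with gap at least $\eps$ and $H^2\le2N/n$. Since $\tilde p$ and $\tilde q$ are nonnegative and $B^2\ge16b$, every pair has $\|v\|^2\le2a<\kappa$.

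\emph{Claim: there is a positive semidefinite $A_N$ of trace $1$ with $v^\top A_Nv\ge\kappa/N$ for every pair in $\mathcal B_N$.}

Suppose not. By (F1), there is a finitely supported distribution on $\mathcal B_N$ with $\EE vv^\top\preceq(\kappa/N)I$. Apply (F4) to $N$ independent copies of $v/\sqrt\kappa$. This gives pairs $(p_j,q_j)\in\mathcal B_N$, $j=1,\dots,N$, with $\|\sum_jv_jv_j^\top\|\le4\kappa$.

Form the distributions $\rho^\sigma$ of Lemma~\ref{lem:assouad}, with conditional law $\nu$ at input $0$. Put $c_j=(p_j+q_j)/2$, and choose the following features in the unit ball of $\R^S\oplus\R^N$:
\[
\varphi(j)=\frac1{\sqrt2}\Big(\frac{\tilde c_j}{\sqrt a},\,e_j\Big),\qquad\varphi(0)=\frac1{\sqrt2}\Big(\frac{\tilde\nu}{\sqrt a},\,0\Big).
\]
They do not depend on $\sigma$. We check that $\rho^\sigma\in\PP(b,B)$. The output marginal satisfies $\rho^\sigma_\Y\ge(1-\delta)\nu$, so every conditional law is at most $a\nu\le b\rho^\sigma_\Y$. Given $h:\Y\to\R$, let $u=h\sqrt\nu\in\R^S$. At every input, $\EE[h(y)|x]=\ip\theta{\varphi(x)}$ with
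\[
\theta=\sqrt2\,\Big(\sqrt a\,u,\ \big(\tfrac12\sigma_j\ip u{v_j}\big)_{j=1}^N\Big).
\]
Moreover,
\[
\|\theta\|^2\le2(a+\kappa)\|u\|^2\le3\kappa\|h\|_{L^2(\nu)}^2\le6\kappa\|h\|^2_{L^2(\rho_\Y^\sigma)}=B^2\|h\|^2_{L^2(\rho_\Y^\sigma)} .
\]
Lemma~\ref{lem:assouad} now gives $M_n(b,B)\ge\delta\eps/64$, contrary to the choice of $\eps$. This proves the claim. Since $\|v\|^2<\kappa$, it also shows that $\mathcal B_1$ is empty.

Let $A$ be the average of the $J+1$ matrices $A_N$. Consider a pair in $\Q_a(\nu)$ with gap at least $\eps$. It belongs to $\mathcal B_{2^J}$, because $H^2\le2$. Let $N$ be the least index for which it belongs to $\mathcal B_N$. Then $N>1$, so $H^2>N/n$. By \eqref{eq:matrix},
\[
W_{\psi_A}^2H^2>\frac{\kappa}{(J+1)N}\cdot\frac Nn=\frac{B^2}{6(J+1)n}=:\tau_0^2 .
\]
Hence $\omega_{\psi_A,\Q_a(\nu)}(\tau_0)\le\eps$. As $\nu$ and $\eps$ were arbitrary, $\Omega_a(\tau_0)\le64M_n(b,B)/\delta$. Finally $B/\sqrt{n\log n}\le C\tau_0$, and Lemma~\ref{lem:scaling} completes the proof.
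\end{proof}

\section{Learning Bounds}

\subsection{A Sequential Bound}

In the next statement, $\D_t$ is what the learner knows at time $t$, and $\A_t$ also contains the unknown distribution.

\begin{proposition}\label{prop:hints}
Let $T\ge2$. Let $(\D_t)_{t\le T+1}$ and $(\A_t)_{t\le T}$ be filtrations with $\D_t\subset\A_t$. Let $(\psi,\Q)$ be $\D_1$-measurable with finitely many values, each satisfying $\omega_{\psi,\Q}(\tau)\le\eps$. For $1\le t\le T$, suppose that
\begin{itemize}
\item $\phi_t$ is a $\D_t$-measurable vector in the unit ball of $\HX$;
\item $y_t\in\Y$ is $\D_{t+1}$-measurable, with conditional law $\ell_t$ given $\A_t$;
\item $q_t\in\Q$ is $\A_t$-measurable.
\end{itemize}
Suppose that a random operator $G$ and numbers $\beta>0$, $\Lambda\ge L$ satisfy, for all $t$,
\[
\EE\|G\|^2\le\beta^2,\qquad\EE\|\psi(q_t)-G\phi_t\|^2\le\frac{\beta^2}T,\qquad\EE H^2(q_t,\ell_t)\le\frac\Lambda T .
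\]
Then there are $t\le T$ and a $\D_t$-measurable $z_t\in\Z$ such that, with $C$ universal,
\[
\EE\reg(z_t,q_t)\le C\eps\log T\Big(\log T+\frac\beta\tau\sqrt{\frac\Lambda T}\Big)+C\frac{\sqrt L}T .
\]
\end{proposition}

\begin{proof}
A \emph{hint at time $t$} is an $\A_t$-measurable variable with values in $\Z$. Let $J=\lceil\log_2T\rceil$.

\emph{Step 1: choosing the hints.} We construct $\sigma$-fields $\D_t=\F_t^0\subset\F_t^1\subset\dots\subset\F_t^J\subset\A_t$ such that every hint $\zeta$ at time $t$ satisfies
\begin{equation}\label{eq:stable}
\EE\big\|\EE[G|\F_t^j,\zeta]-\EE[G|\F_t^j]\big\|^2\le2^{-j}\beta^2 .
\end{equation}
For $j=0$ this follows from $\EE\|G\|^2\le\beta^2$. Given level $j-1$, we build level $j$ in the order $t=1,\dots,T$. Start from $\F=\F_{t-1}^j\vee\F_t^{j-1}$, with $\F_0^j$ trivial. As long as some hint at time $t$ violates \eqref{eq:stable} for $\F$, adjoin it to $\F$. When none does, set $\F_t^j=\F$.

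The $\sigma$-fields met at level $j$, over all times, form one increasing chain. Along it, $\EE\|\EE[G|\F]\|^2$ is nondecreasing and at most $\beta^2$. By orthogonality, each adjoined hint raises it by more than $2^{-j}\beta^2$. So level $j$ adjoins fewer than $2^j$ hints in total. The list of these variables is deterministic, because \eqref{eq:stable} involves an unconditional expectation.

We add a last level $\F_t^{J+1}=\F_t^J\vee\sigma(z_t^*)$, where $z_t^*$ minimizes $\loss(\cdot,q_t)$. It uses $T\le2^J$ hints. Let $V_j$ be the tuple of all hints adjoined at levels up to $j$. For $j\le J+1$ it has fewer than $2^{j+1}$ entries. Writing $\Ent$ for Shannon entropy, we get
\begin{equation}\label{eq:entropy}
\Ent(V_j)\le2^{j+1}L,\qquad\F_t^j\subset\D_t\vee\sigma(V_j).
\end{equation}

\emph{Step 2: telescoping.} Let $p_t^j=\EE[q_t|\F_t^j]\in\Q$, and let $z_t$ minimize $\loss(\cdot,p_t^0)$. We have $\EE\Phi(p_t^{J+1})\le\EE\loss(z_t^*,p_t^{J+1})=\EE\Phi(q_t)$. Therefore
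\[
\EE\reg(z_t,q_t)=\EE\Phi(p_t^0)-\EE\Phi(q_t)\le\sum_{j=0}^J\big(\EE\Phi(p_t^j)-\EE\Phi(p_t^{j+1})\big).
\]
Fix $j\le J$. Let $\zeta$ minimize $\loss(\cdot,p_t^{j+1})$. It is an $\F_t^{j+1}$-measurable hint at time $t$. Put $P_t^j=\EE[q_t|\F_t^j,\zeta]$. Then
\[
\EE\Phi(P_t^j)\le\EE\loss(\zeta,P_t^j)=\EE\loss(\zeta,q_t)=\EE\Phi(p_t^{j+1}).
\]
Conditionally on $\F_t^j$, the variable $P_t^j$ takes at most $|\Z|$ values in $\Q$ and has mean $p_t^j$. Apply Lemma~\ref{lem:many} conditionally, and then Cauchy--Schwarz:
\begin{equation}\label{eq:level}
\EE\Phi(p_t^j)-\EE\Phi(p_t^{j+1})\le\eps\Big(10K+\frac{100}\tau\,w_{t,j}\,h_{t,j}\Big)+\sqrt L\,2^{-K/2},
\end{equation}
where $w_{t,j}^2=\EE W_\psi^2(P_t^j,p_t^j)$ and $h_{t,j}^2=\EE H^2(P_t^j,p_t^j)$.

\emph{Step 3: the embedding distance.} The map $\Pi=\EE[\,\cdot\,|\F_t^j,\zeta]-\EE[\,\cdot\,|\F_t^j]$ is an orthogonal projection in $L^2$. Since $\psi$ and $\phi_t$ are $\F_t^j$-measurable,
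\[
\psi(P_t^j)-\psi(p_t^j)=(\Pi G)\phi_t+\Pi\big(\psi(q_t)-G\phi_t\big).
\]
By \eqref{eq:stable} and $2^j<2T$, we get $w_{t,j}\le2^{-j/2}\beta+\beta/\sqrt T\le3\cdot2^{-j/2}\beta$.

\emph{Step 4: the Hellinger distance.} Let $P'=\EE[\ell_t|\F_t^j,\zeta]$ and $p'=\EE[\ell_t|\F_t^j]$. These are the conditional laws of $y_t$ given the two $\sigma$-fields. By joint convexity, $\EE H^2(P_t^j,P')$ and $\EE H^2(p_t^j,p')$ are at most $\Lambda/T$. Bounding $H^2$ by the Kullback--Leibler divergence and using \eqref{eq:entropy},
\begin{align*}
\EE H^2(P',p')&\le\Ent(y_t|\F_t^j)-\Ent(y_t|\F_t^j,\zeta)\\
&\le\Ent(y_t|\D_t)-\Ent(y_t|\D_t,V_{j+1})\\
&=\Ent(V_{j+1}|\D_t)-\Ent(V_{j+1}|\D_t,y_t)\\
&\le\Ent(V_{j+1}|\D_t)-\Ent(V_{j+1}|\D_{t+1}).
\end{align*}
The last line sums over $t$ to at most $2^{j+2}L$. The triangle inequality then gives
\[
\frac1T\sum_th_{t,j}^2\le\frac{3(2\Lambda+2^{j+2}L)}T\le\frac{18\cdot2^j\Lambda}T .
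\]

\emph{Step 5: conclusion.} Steps 3 and 4 give $\frac1T\sum_tw_{t,j}h_{t,j}\le13\beta\sqrt{\Lambda/T}$ for every $j$. Take $K=\lceil4\log_2T\rceil$ in \eqref{eq:level}, sum over $j$ and average over $t$. The claimed bound holds on average, hence for some $t$.
\end{proof}

\subsection{Prescribed Embeddings}\label{sec:prior}

We first reduce both minimax upper bounds to bounds under a prior. Fix $(\X,k)$ and $n$. Since $\HX$ is separable, there is a measurable map $\tilde\varphi$, with countably many values in the unit ball, such that $\|\tilde\varphi(x)-\varphi(x)\|\le n^{-1/2}$ for all $x$. Call an estimator \emph{rounded} if it sees the training and test inputs only through $\tilde\varphi$.

Rounded estimators form a countable product of simplices, which is compact and convex. On this set the expected excess risk under any $\rho$ is affine, and it is continuous by dominated convergence. By (F1), it suffices to fix a finitely supported prior on $\rho$ and find a rounded estimator that satisfies the bound on average over the prior.

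\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Draw $\rho$ from the prior and then draw the examples. Let $\phi_t=\tilde\varphi(x_t)$ and
\[
\D_t=\sigma(\phi_1,y_1,\dots,\phi_{t-1},y_{t-1},\phi_t),\qquad\A_t=\sigma(\rho,x_1,y_1,\dots,x_{t-1},y_{t-1},x_t),
\]
with $\D_{n+1}=\D_n\vee\sigma(y_n)$. Let $q_t=\ell_t=\rho(\cdot|x_t)$, and let $G$ be the operator with $g^*=G\varphi$. Proposition~\ref{prop:hints} applies with $T=n$, $\beta=B$, $\Lambda=L$, $\tau=B\sqrt{L/n}$ and $\eps=\omega_\psi(\tau)$. The resulting $z_t$ is the value at $x_t$ of a rounded estimator trained on the first $t-1$ examples. The average excess risk of this estimator is $\EE\reg(z_t,q_t)$.
\end{proof}

\subsection{Conditioning on the Outputs}

Under Assumption~\ref{asm:main}, the right embedding depends on $\rho_\Y$, which cannot be estimated when $\Y$ is large. We avoid this by conditioning on the empirical distribution of the outputs. The next lemma shows that the conditioned problem is still regular, even for an embedding chosen from those outputs.

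Let $\rho\in\PP(b,B)$ with $B\ge1$, and draw $m\ge2$ examples. Let $r(x,y)=\rho(y|x)/\rho_\Y(y)$ on the support of $\rho_\Y$. Let $\hat\nu_t$ be the empirical distribution of $y_t,\dots,y_m$, so that $\hat\nu=\hat\nu_1$. Define a measure on $\Y$ and its total mass by
\[
u_{t,x}(y)=r(x,y)\,\hat\nu_t(y),\qquad s_{t,x}=\sum_yu_{t,x}(y)\le b .
\]

\begin{lemma}\label{lem:transfer}
Let $\psi\in\Psi(\hat\nu)$ be a function of $\hat\nu$. There is an operator $G$, determined by $\rho$ and $\hat\nu$, with $\EE\|G\|^2\le CB^2\log m$, such that the following hold for $1\le t\le m/2$. In (b)--(d), $x\sim\rho_\X$ is independent of the examples. The constant $C$ depends only on $b$.
\begin{enumerate}[(a)]
\item Given $\hat\nu$ and the first $t-1$ examples, $x_t$ has density $s_{t,\cdot}$ with respect to $\rho_\X$. Given also $x_t$, the output $y_t$ has law $u_{t,x_t}/s_{t,x_t}$.
\item $\EE s_{t,x}=1$ and $\EE(s_{t,x}-1)^2\le C/m$.
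\item $\EE\max_z|\reg(z,u_{t,x})-\reg(z,\rho(\cdot|x))|\le C\sqrt{L/m}$.
\item $\EE\|\psi(u_{t,x})-G\varphi(x)\|^2\le CB^2\log(m)/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The conditioning determines $\hat\nu_t$. By exchangeability, $y_t$ has conditional law $\hat\nu_t$. Given $y_t$, the input $x_t$ has density $r(\cdot,y_t)$ with respect to $\rho_\X$. Bayes' rule gives the claim.

(b), (c) Given $x$, both $s_{t,x}$ and $\loss(z,u_{t,x})$ are averages of at least $m/2$ independent variables in $[0,b]$. Their means are $1$ and $\loss(z,\rho(\cdot|x))$. This gives (b), and (F2) gives (c).

(d) For $f\in L^2(\rho_\X)$, let $\theta(f)\in\HX$ minimize $\|f-\theta\|^2_{L^2}+\|\theta\|_\HX^2/m$. The map
\[
Rf=\big(f-\theta(f),\ \theta(f)/\sqrt m\big)\in L^2(\rho_\X)\oplus\HX
\]
is linear, and $\|Rf\|^2$ equals the minimum value. Put $\xi_y=R\,r(\cdot,y)$. Since $r\le b$ and $\int r(x,y)d\rho_\X(x)=1$, we have $\|\xi_y\|^2\le b$.

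For a distribution $\mu$ on the support of $\rho_\Y$, define an operator $U_\mu$ on $L^2(\mu)$ by $U_\mu h=\sum_y\mu(y)h(y)\xi_y$. Then $\|U_\mu\|^2=\|\sum_y\mu(y)\,\xi_y\otimes\xi_y\|$. We have $U_{\rho_\Y}h=R\,\EE[h(y)|\,\cdot\,]$, so Assumption~\ref{asm:main}(ii) gives $\|U_{\rho_\Y}\|^2\le B^2/m$.

We pass to $\hat\nu$ by Rudelson's argument \cite{rudelson99}. Let $\Gamma=\EE\|\sum_i\xi_{y_i}\otimes\xi_{y_i}\|=m\,\EE\|U_{\hat\nu}\|^2$. The vectors $\xi_{y_i}$ span at most $m$ dimensions. Symmetrization and (F5) give $\Gamma\le B^2+2\sqrt{2b\log(2m)\,\Gamma}$, and hence $\Gamma\le2B^2+8b\log(2m)$.

For each coordinate $h$ of $\psi$, let $f_h=\sum_y\hat\nu(y)h(y)r(\cdot,y)$. This is the corresponding coordinate of $x\mapsto\psi(u_{1,x})$, and $Rf_h=U_{\hat\nu}h$. Let $G$ be the operator with rows $\theta(f_h)$. Summing over coordinates and using $\psi\in\Psi(\hat\nu)$,
\[
\int\|\psi(u_{1,x})-G\varphi(x)\|^2d\rho_\X(x)+\frac{\|G\|^2}m\le\|U_{\hat\nu}\|^2 .
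\]
Taking expectations proves the bound on $\EE\|G\|^2$, and (d) for $t=1$.

For general $t$, condition on $\hat\nu$ and $x$. Then $\psi(u_{t,x})$ is the mean of at least $m/2$ draws without replacement from the $m$ vectors $r(x,y_i)\psi(y_i)$. These vectors have mean $\psi(u_{1,x})$ and mean squared norm at most $b^2$. So $\EE\|\psi(u_{t,x})-\psi(u_{1,x})\|^2\le2b^2/m$, and (d) follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
Choose $\delta\in(0,1/2]$ with $b/(1-\delta)^2\le b_+$, and let $T=\lfloor\delta n\rfloor$. If $T<2$, the bound is trivial for large $C$. Let $\tau=B\sqrt{L/n}$ and $\eps=\Omega_{b_+}(\tau)+1/n$.

As in Sec.~\ref{sec:prior}, draw $\rho$ from a finitely supported prior and then draw $m=n$ examples. Let $\Q=\Q_{b_+}(\hat\nu)$. Choose $\psi\in\Psi(\hat\nu)$, as a function of $\hat\nu$, with $\omega_{\psi,\Q}(\tau)\le\eps$. Let $G$ be given by Lemma~\ref{lem:transfer}. Define $\phi_t$, $\D_t$ and $\A_t$ as in Sec.~\ref{sec:prior}, with $\hat\nu$ adjoined to both filtrations.

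Write $u_t=u_{t,x_t}$ and $s_t=s_{t,x_t}$. By Lemma~\ref{lem:transfer}(a), $\ell_t=u_t/s_t$. Set
\[
q_t=u_t/s_t\quad\text{if }s_t\ge1-\delta,\qquad q_t=\hat\nu\quad\text{otherwise}.
\]
For $t\le T$ we have $\hat\nu_t\le\hat\nu/(1-\delta)$, so $q_t\in\Q$. We claim that
\begin{equation}\label{eq:normalize}
\|\psi(q_t)-\psi(u_t)\|+H(q_t,\ell_t)\le C|1-s_t| .
\end{equation}
In the first case $q_t=\ell_t$, and the left side equals $|1-s_t|\,\|\psi(q_t)\|\le\sqrt{b_+}\,|1-s_t|$. In the second case the left side is at most $1+\sqrt{2b}+\sqrt2$, while $|1-s_t|>\delta$.

By Lemma~\ref{lem:transfer}(a), the conditional density of $x_t$ is at most $b$. So the second-moment bounds in (b) and (d) also hold at $x=x_t$, with an extra factor $b$. Combine them with \eqref{eq:normalize} and $\|\phi_t-\varphi(x_t)\|\le n^{-1/2}$. The hypotheses of Proposition~\ref{prop:hints} then hold with $\beta^2=CB^2\log n$ and $\Lambda=CL$. Hence, for some $t\le T$,
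\[
\EE\reg(z_t,q_t)\le C\eps\log^2n+C\sqrt L/n .
\]

Write $z_t=F(\hat\nu,\phi_1,y_1,\dots,\phi_{t-1},y_{t-1},\phi_t)$, with $F$ defined arbitrarily on arguments of probability zero. Replacing the last argument by $\tilde\varphi(x)$ defines a rounded estimator $\hat f(x)$. By Lemma~\ref{lem:transfer}(c), its average excess risk is at most $\EE\reg(\hat f(x),u_{t,x})+C\sqrt{L/n}$. Since $\reg(z,\cdot)$ is positively homogeneous, (a) gives
\[
\EE\reg(\hat f(x),u_{t,x})=\EE\reg(z_t,\ell_t)\le\EE\reg(z_t,q_t)+\Pr(s_t<1-\delta).
\]
The last probability is at most $C/n$ by Chebyshev's inequality. As $\log^2(n)/n\le C/\sqrt n$, the bound follows.
\end{proof}

\subsection{Universality of Least Squares}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Since $a<b'$, the lower bound in Theorem~\ref{thm:minimax} gives $\Omega_a(\tau)<\eps$ for some $\eps=C\eps_0$. So \ref{eq:alg} is well defined. By \eqref{eq:pointwise} with $K=\lceil2\log_2n\rceil$, every $w$ and every $p\in\Q_a(\hat\nu)$ satisfy
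\begin{equation}\label{eq:use}
\reg(\dec(w),p)\le C\eps_0\log n\,\Big(1+\frac n{B^2}\|w-\psi(p)\|^2\Big)+\frac{\sqrt L}n .
\end{equation}

We now bound the regression error. Condition on $y_1,\dots,y_m$. Then the vectors $\psi_i=\psi(y_i)$ are fixed, and the inputs $x_i$ are independent with densities $r(\cdot,y_i)$. Let $x_i'$ be conditionally independent copies of them. Put $\varphi_i=\varphi(x_i)$ and $\varphi_i'=\varphi(x_i')$, and for an operator $G$ let
\[
\bar\RR(G)=\frac1m\sum_i\EE_{x_i'}\|\psi_i-G\varphi_i'\|^2 .
\]
Since $m\lambda=n$, we have $\hat g=\hat G\varphi$, where $\hat G$ minimizes $\sum_i\|\psi_i-G\varphi_i\|^2+n\|G\|^2$. Let $\hat G_i$ be the minimizer when the $i$-th term is removed, and let $\eta_i=\psi_i-\hat G\varphi_i$. Subtracting the two normal equations gives
\[
(\hat G-\hat G_i)\Big(nI+\sum_{j\ne i}\varphi_j\otimes\varphi_j\Big)=\eta_i\otimes\varphi_i,\qquad\text{so}\qquad\|\hat G-\hat G_i\|\le\frac{\|\eta_i\|}n .
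\]
The variables $\psi_i-\hat G_i\varphi_i'$ and $\psi_i-\hat G_i\varphi_i$ have the same conditional law. Two applications of the triangle inequality in $L^2$ therefore give $\EE\|\psi_i-\hat G\varphi_i'\|^2\le(1+2/n)^2\,\EE\|\eta_i\|^2$.

Let $G$ be the operator of Lemma~\ref{lem:transfer}, which is fixed under our conditioning. Comparing $\hat G$ with $0$ gives $\frac1m\sum_i\|\eta_i\|^2\le1$. Comparing it with $G$ gives $\frac1m\sum_i\EE\|\eta_i\|^2\le\bar\RR(G)+\|G\|^2/n$. Hence
\begin{equation}\label{eq:ridge}
\EE\bar\RR(\hat G)\le\bar\RR(G)+\frac{\|G\|^2+8}n .
\end{equation}

Write $u=u_{1,x}$ and $s=s_{1,x}$, and read terms with $s=0$ as zero. For any operator $G'$, $\bar\RR(G')$ equals $\int s\,\|G'\varphi(x)-\psi(u/s)\|^2d\rho_\X$ plus a term that does not depend on $G'$. By Cauchy--Schwarz, $\|\psi(u)\|^2\le bs$, and so
\[
s\,\|G\varphi(x)-\psi(u/s)\|^2\le2b\,\|G\varphi(x)-\psi(u)\|^2+2b(1-s)^2 .
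\]
Now average over the outputs. Inequality \eqref{eq:ridge} and Lemma~\ref{lem:transfer} give
\begin{equation}\label{eq:regression}
\EE\big[s\,\|\hat g(x)-\psi(u/s)\|^2\big]\le\frac{CB^2\log n}n .
\end{equation}

By Lemma~\ref{lem:transfer}(c), the expected excess risk of $\hat f$ is at most $\EE[s\reg(\hat f(x),u/s)]+C\sqrt L/n$. The event $s<b/a$ has probability at most $C/m$ by (b), and it contributes at most that much. Off this event, $u/s\in\Q_a(\hat\nu)$, so \eqref{eq:use} applies with $w=\hat g(x)$. Using $\EE s=1$ and \eqref{eq:regression} completes the proof.
\end{proof}

\section{Examples of Loss Functions}

\begin{proof}[Proof of Proposition~\ref{prop:widths}]
Fix $\nu$, and identify $L^2(\nu)$ with $\R^S$ through $h\mapsto h\sqrt\nu$. Let $f_z$ be the vector of $\loss(z,\cdot)$. In the notation of \eqref{eq:matrix}, inequality \eqref{eq:gapbound} gives $\gap(p,q)\le2\max_z|\ip{f_z}v|$. For $p,q\in\Q_a(\nu)$ we also have $\|v\|\le2\sqrt a\,H(p,q)$.

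Let $\Pi_i$ be the orthogonal projection onto the sum of the approximating subspaces for $N=1,2,4,\dots,2^i$, and let $\Pi_{-1}=0$. The rank of $\Pi_i$ is less than $2^{i+1}$, and $\|f_z-\Pi_{i-1}f_z\|\le C2^{-si}$. Let $I=\lceil2\log_2(1/\tau)\rceil$ and
\[
\Sigma=\frac1{I+1}\sum_{i=0}^I2^{-i-1}\Pi_i ,
\]
which has trace at most $1$. Suppose that $W_{\psi_\Sigma}H\le\tau$. Then
\[
\|\Pi_iv\|^2\le\|v\|\,\|\Pi_iv\|\le2\sqrt a\,H\sqrt{2^{i+1}(I+1)}\ W_{\psi_\Sigma}\le C\sqrt{2^iI}\ \tau .
\]
Decompose $f_z=\sum_{i=0}^I(\Pi_i-\Pi_{i-1})f_z+(f_z-\Pi_If_z)$. This gives
\[
|\ip{f_z}v|\le CI^{1/4}\sqrt\tau\sum_{i=0}^I2^{i(1/4-s)}+C2^{-sI}\le CI^{5/4}\,\tau^{\min\{1/2,\,2s\}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sup}]
Number the coordinates $0,\dots,d$. Let $\ell=\lfloor\log_2d\rfloor$ and $\Y_0=\{\pm1\}\times\{0,1\}^d$. Let $\nu$ put mass $\frac1{2(d+1)}$ on each point $\pm e_i$ with $1\le i\le d$, and spread mass $\frac1{d+1}$ uniformly on $\Y_0$.

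For $S\subset\{1,\dots,d\}$ of size $\ell$, let $\sigma_i=-1$ on $S$ and $\sigma_i=1$ elsewhere. Define $p_S^\pm$ by putting mass $\frac1{d+1}$ on each point $\sigma_ie_i$ and setting
\[
p_S^\pm(y)=\nu(y)\Big(1\pm y_0\prod_{i\in S}(1-2y_i)\Big),\qquad y\in\Y_0 .
\]
These distributions belong to $\Q_2(\nu)$. The vectors $(p_S^+-p_S^-)/\sqrt\nu$ are orthogonal for different $S$, with squared norm $4/(d+1)\le1$. By Bessel's inequality, every $\psi\in\Psi(\nu)$ satisfies $\sum_SW_\psi^2(p_S^+,p_S^-)\le1$. So for some $S$ the pair has $W_\psi^2H^2\le2/\binom d\ell$.

It remains to compute the gap. Let $\Z_S=\{z\in\Z:|z_0|\le\frac12,\ z_i=\sigma_i/2\text{ for }i\ge1\}$. For $z\in\Z$, put $r_i=\|z-\sigma_ie_i\|_\infty$ and $R=\max_{i\ge1}r_i$. For $i\ne j$ we have $r_i+r_j\ge1$. As $d\ge3$, any $d-1$ of these numbers sum to at least $(d-1)/2$, and so
\[
\sum_ir_i\ge\frac d2+\Big(R-\frac12\Big).
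\]
Also $|z_0|\le R$ and $1-R\le\sigma_iz_i\le R$, so $z$ is within $R-\frac12$ of a point of $\Z_S$. At that point $\sum_ir_i=d/2$. Moving $z$ there lowers $\sum_ir_i$ by at least $R-\frac12$, and raises the distance to any point of $\Y_0$ by at most $R-\frac12$. The set $\Y_0$ and each point $\sigma_ie_i$ have the same mass, so neither $\loss(z,p_S^+)$ nor $\loss(z,p_S^-)$ increases. We may therefore compute the gap on $\Z_S$.

Let $z\in\Z_S$ and $y\in\Y_0$. If $y_i=0$ for all $i\in S$, then $\|z-y\|_\infty=1-y_0z_0$. Otherwise $\|z-y\|_\infty=3/2$. Hence, on $\Z_S$,
\[
\loss(z,p_S^\pm)=\text{const}\mp\frac{2^{-\ell}z_0}{2(d+1)},\qquad\text{so}\qquad\gap(p_S^+,p_S^-)=\frac{2^{-\ell}}{2(d+1)}\ge\frac1{2d(d+1)} .
\]
Thus $\Omega_2(\tau)\ge\frac1{2d(d+1)}$ whenever $\tau^2\ge2/\binom d\ell$. The lower bound in Theorem~\ref{thm:minimax}, with $b_-=2$, gives the claim.
\end{proof}

\end{document}
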